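# Least Favorable Priors on Convex Sets Achieve a Constant Fraction of the Gaussian Channel Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A least favorable prior maximizes the minimum mean square error (MMSE) over a constraint set. Dytso, Bustin, Poor and Shamai used such priors to achieve the capacity of the Gaussian channel on small balls. This paper asks how far that connection extends. The first part treats standard Gaussian noise and an arbitrary compact convex set in $\mathbb R^n$. It shows that a least favorable prior achieves at least $1/28$ of the capacity $C$, in every dimension. It also shows that the fraction is at least $1/3-o(1)$ whenever the worst-case MMSE is $o(C)$, and in particular whenever $C/n\to\infty$.**

**The second part gives examples. The constant $1/3$ cannot be improved: it is the limiting fraction on thin rhombi in the plane. It is also the limiting fraction for the peak-limited Poisson channel as the peak grows. Without convexity, no positive fraction is guaranteed. Finally, the two problems cannot exchange roles: on suitable high-dimensional simplices, a capacity-achieving input attains a vanishing fraction of the worst-case MMSE.**

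## I. Introduction

Let a bounded random vector $\mathbf X\in\mathbb R^n$ be observed as $\mathbf Y=\mathbf X+\mathbf Z$, where $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf X$. Its *minimum mean square error* (MMSE) and its mutual information are

$$\mathrm{mmse}(\mathbf X)\triangleq\mathbb E\big[\|\mathbf X-\mathbb E[\mathbf X|\mathbf Y]\|^2\big],\qquad I(\mathbf X)\triangleq I(\mathbf X;\mathbf Y).\tag{1}$$

For a compact set $\mathsf S\subset\mathbb R^n$, we compare the two problems

$$V(\mathsf S)\triangleq\max_{\mathbf X\in\mathsf S}\mathrm{mmse}(\mathbf X),\qquad C(\mathsf S)\triangleq\max_{\mathbf X\in\mathsf S}I(\mathbf X).\tag{2}$$

The distribution of a maximizer $\mathbf X^\star$ of the first problem is a *least favorable prior*. In estimation theory, $V(\mathsf S)$ is the minimax risk over $\mathsf S$. In information theory, $C(\mathsf S)$ is the capacity under the constraint $\mathsf S$.

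Dytso, Bustin, Poor and Shamai [1] motivate their study of least favorable priors partly by the observation that these priors often achieve capacity. Their Proposition 5 is an instance. On a ball of radius at most $\sqrt n$, the uniform distribution on the boundary is least favorable at all lower signal-to-noise ratios as well, so the I-MMSE relationship [2] makes it capacity achieving.

Exact agreement already fails on intervals. We therefore ask what fraction of capacity is guaranteed. Our main result is that, for every compact convex $\mathsf S\subset\mathbb R^n$,

$$I(\mathbf X^\star)\ \ge\ \max\Big\{\frac{C(\mathsf S)}{28},\ \ \frac{C(\mathsf S)}3-\frac n3\log(148n)\Big\},\tag{3}$$

and that the coefficient $1/3$ is best possible for every $n\ge2$.

Knowing the value of $V(\mathsf S)$, even very accurately, does not give (3). On a long interval, a prior spread over a fixed length $\ell$ comes within $O(\ell^{-2})$ of the largest MMSE. Yet it carries only about $\log\ell$ nats, however large the capacity is. The proof has to use the exact optimality of $\mathbf X^\star$.

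### A. Past Work

For small intervals, Raginsky [3] deduced the capacity-achieving input from the least favorable prior of Casella and Strawderman [4]. For balls, Dytso, Al, Poor and Shamai [5] sharpened [1, Proposition 5]: a single sphere achieves capacity exactly up to a radius asymptotic to $c\sqrt n$, where $c\approx1.861$. No and Weissman [6] proved that the two kinds of optimizers coincide for *causal* estimation in continuous time. They also noted that the optimizers in (2) differ on $[-A,A]$ for $A$ between about $1.06$ and $1.66$.

On long intervals, Bickel's cosine-squared prior [7] shows that the least favorable output has Fisher information at most $\pi^2/A^2$. Stam's inequality then puts $I(X^\star)$ within a constant of capacity. Barletta and Dytso [8] recently combined this comparison with refinements of Stam's inequality to bound the support size from below on intervals and balls. We also pass from Fisher information to mutual information through Stam's inequality. For a general convex set, however, no explicit comparison prior is available, and the conclusion is different.

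For convex sets, Neykov [9] characterized $V(\mathsf S)$ up to universal constants, and Mourtada [10] did the same for $C(\mathsf S)$. These results concern the optimal values and not the optimizers. Guarantees on the rate of a mismatched input are known for uniform inputs [11] and Gaussian inputs [12]. We know of no earlier constant-fraction guarantee for least favorable priors on general convex sets.

### B. Outline and Paper Contributions

1) Section II collects the known facts that we use.
2) Section III proves two inequalities for sums of independent inputs. Theorem 2 turns the optimality of $\mathbf X^\star$ into a bound on the MMSE matrix of every other input. Theorem 3 is a dimension-free bound on the growth of the MMSE under addition.
3) Section IV compares the two problems in (2):
   - In Section IV-A, Theorem 4 proves (3) for compact convex sets, together with a dimension-free form of the one-third bound;
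   - In Section IV-B, Proposition 1 gives planar sets on which the fraction tends to any prescribed number in $(0,1)$, including rhombi on which it tends to $1/3$;
   - In Section IV-C, Proposition 2 shows that the fraction tends to $1/3$ in the Poisson example of [1]; and
   - In Section IV-D, Proposition 3 shows that capacity-achieving inputs have no corresponding MMSE guarantee.
4) Section V concludes with open questions.

### C. Notation

- Vectors and matrices are in boldface, and $\preceq$ is the positive semidefinite order.
- We write $\mathbf X\in\mathsf S$ when this holds almost surely. All inputs are bounded.
- Logarithms are natural. Entropy and differential entropy are denoted by $H$ and $h$.
- Least favorable priors exist in all the settings below [1, Theorem 6]. Our statements hold for any maximizer.

## II. The MMSE in Gaussian Noise

For an input $\mathbf U$, let $\mathbf N=\mathbf U+\mathbf Z$, and let $\mathbf s=\nabla\log f_{\mathbf N}$ be the score of $\mathbf N$. Define the MMSE matrix and the output Fisher information matrix by

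$$\mathbf M(\mathbf U)\triangleq\mathbb E[\mathrm{Cov}(\mathbf U|\mathbf N)],\qquad \mathbf J(\mathbf U)\triangleq\mathbb E[\mathbf s(\mathbf N)\mathbf s(\mathbf N)^T].\tag{4}$$

Thus $\mathrm{mmse}(\mathbf U)=\mathrm{Tr}\,\mathbf M(\mathbf U)$.

**Theorem 1.** (Known Identities and Inequalities.)

1) (Brown's Identities [13].) *We have $\mathbb E[\mathbf s(\mathbf N)]=\mathbf 0$ and*

$$\mathbb E[\mathbf U|\mathbf N]=\mathbf N+\mathbf s(\mathbf N),\qquad \mathbf J(\mathbf U)=\mathbf I-\mathbf M(\mathbf U)\succ\mathbf 0.\tag{5a}$$

2) (Posterior Covariance [14].) *For $\gamma>0$, let $\boldsymbol\Gamma_\gamma(\mathbf y)=\mathrm{Cov}(\mathbf U|\sqrt\gamma\,\mathbf U+\mathbf Z=\mathbf y)$. The Jacobian of $\mathbf y\mapsto\mathbb E[\mathbf U|\sqrt\gamma\,\mathbf U+\mathbf Z=\mathbf y]$ is $\sqrt\gamma\,\boldsymbol\Gamma_\gamma(\mathbf y)$. Moreover,*

$$\mathbf R(\gamma)\triangleq\mathbb E[\boldsymbol\Gamma_\gamma]=\frac{\mathbf M(\sqrt\gamma\,\mathbf U)}{\gamma}\quad\textit{satisfies}\quad\mathbf R'(\gamma)=-\mathbb E[\boldsymbol\Gamma_\gamma^2].\tag{5b}$$

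*In particular, $\mathbf R$ is nonincreasing.*

3) (I-MMSE [2].) *For $t>0$,*

$$I(t\mathbf U)=\int_0^t\mathrm{mmse}(\eta\mathbf U)\,\frac{d\eta}{\eta}.\tag{5c}$$

4) (Stam's Inequality [15].)

$$I(\mathbf U)\ \ge\ -\tfrac12\log\det\mathbf J(\mathbf U)\ \ge\ \tfrac12\,\mathrm{mmse}(\mathbf U).\tag{5d}$$

The first inequality in (5d) is Stam's inequality applied to $\mathbf J(\mathbf U)^{1/2}\mathbf N$, whose Fisher information matrix is $\mathbf I$. The second follows from (5a) and $-\log(1-\mu)\ge\mu$.

**Lemma 1.** (Linear Contractions.) *If $\mathbf A$ is symmetric and $\mathbf 0\prec\mathbf A\preceq\mathbf I$, then*

$$I(\mathbf U)+\log\det\mathbf A\ \le\ I(\mathbf A\mathbf U)\ \le\ I(\mathbf U).\tag{6}$$

*Proof:* We have $I(\mathbf A\mathbf U)=I(\mathbf U;\mathbf U+\mathbf A^{-1}\mathbf Z)$, and $\mathbf A^{-1}\mathbf Z$ is distributed as $\mathbf Z$ plus an independent Gaussian vector. Data processing gives the upper bound. The lower bound follows from $h(\mathbf U+\mathbf A^{-1}\mathbf Z)\ge h(\mathbf U+\mathbf Z)$ and $h(\mathbf A^{-1}\mathbf Z)=h(\mathbf Z)-\log\det\mathbf A$. ∎

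## III. Behavior of the MMSE under Addition of Inputs

The optimality conditions in [1] come from mixing *distributions*. On a convex set we can also take convex combinations of the *random vectors* themselves. This section studies that perturbation.

### A. Perturbing a Least Favorable Prior

The next proof follows the pattern of the Blachman–Stam argument [15], [16], in which a combination of scores is orthogonal to all functions of a sum. An arbitrary input has no score. We therefore replace it by a posterior mean, which is a smooth function of a Gaussian vector and stays in $\mathsf S$. Controlling the posterior covariance on average over the signal-to-noise ratio is familiar from stochastic localization [17].

**Theorem 2.** (A Consequence of Optimality.) *Let $\mathsf S$ be compact and convex, let $\mathbf X^\star$ be least favorable on $\mathsf S$, and let $\mathbf J=\mathbf J(\mathbf X^\star)$ have eigenvalues $j_1\le\dots\le j_n$. Take any input $\mathbf W\in\mathsf S$ and any $\eta\in(0,1]$. Put $\mathbf U=\mathbf J^{1/2}\mathbf W$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\mathbf M(\eta\mathbf U)$. Then*

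$$\sum_{k=1}^n j_k\mu_k^2\ \le\ 20\,\eta\,V(\mathsf S).\tag{7}$$

*Proof:* Write $V=V(\mathsf S)$ and set

$$t=\frac2{2+\eta},\qquad\epsilon=1-t=\frac{t\eta}2,\qquad\theta=1-t^2.$$

Let $\gamma$ be uniform on $[\eta^2/2,\eta^2]$, and let $\mathbf G,\mathbf Z_1,\mathbf Z_2$ be standard Gaussian vectors. Take $\mathbf X^\star,\mathbf W,\gamma,\mathbf G,\mathbf Z_1,\mathbf Z_2$ to be independent. Define

$$\widehat{\mathbf W}=\mathbb E[\mathbf W\,|\,\gamma,\ \sqrt\gamma\,\mathbf U+\mathbf G],\qquad\mathbf D=\sqrt\gamma\,\boldsymbol\Gamma_\gamma(\sqrt\gamma\,\mathbf U+\mathbf G),$$

where $\boldsymbol\Gamma_\gamma$ is the posterior covariance of $\mathbf U$. The matrix $\mathbf D$ is bounded, symmetric and positive semidefinite. By Theorem 1, the Jacobian of $\widehat{\mathbf W}$ with respect to $\mathbf G$ is $\mathbf J^{-1/2}\mathbf D$.

By convexity, $\widehat{\mathbf W}\in\mathsf S$ and $\widetilde{\mathbf X}\triangleq t\mathbf X^\star+\epsilon\widehat{\mathbf W}\in\mathsf S$. Observe $\widetilde{\mathbf X}$ in the standard Gaussian noise $t\mathbf Z_1+\sqrt\theta\,\mathbf Z_2$. With $\mathbf N=\mathbf X^\star+\mathbf Z_1$, the output is

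$$\mathbf Y=t\mathbf N+\epsilon\widehat{\mathbf W}+\sqrt\theta\,\mathbf Z_2.$$

Let $\mathbf s$ be the score of $\mathbf N$. By (5a), the estimation error splits as

$$\widetilde{\mathbf X}-\mathbb E[\widetilde{\mathbf X}|\mathbf Y]=t\big(\mathbf X^\star-\mathbb E[\mathbf X^\star|\mathbf N]\big)+\mathbf r,$$

where

$$\mathbf r=t\,\mathbf s(\mathbf N)-\sqrt\theta\,\mathbf Z_2+\big(\mathbf Y-\mathbb E[\widetilde{\mathbf X}|\mathbf Y]\big).\tag{8}$$

The vector $\mathbf r$ is a function of $(\mathbf N,\widehat{\mathbf W},\mathbf Z_2)$, and $(\widehat{\mathbf W},\mathbf Z_2)$ is independent of $(\mathbf X^\star,\mathbf N)$. The two parts of the error are therefore orthogonal. Since $\mathbf X^\star$ is least favorable,

$$\mathbb E[\|\mathbf r\|^2]=\mathrm{mmse}(\widetilde{\mathbf X})-t^2V\ \le\ \theta V.\tag{9}$$

Next, we bound $\mathbb E[\|\mathbf r\|^2]$ from below with the test vector

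$$\boldsymbol\xi=\mathbf G+\frac\eta2\,\mathbf D\mathbf J^{-1/2}\mathbf s(\mathbf N).$$

For a smooth compactly supported $\varphi:\mathbb R^n\to\mathbb R$, integration by parts in $\mathbf G$ and in $\mathbf N$, respectively, gives

$$\begin{aligned}\mathbb E[\mathbf G\,\varphi(\mathbf Y)]&=\epsilon\,\mathbb E[\mathbf D\mathbf J^{-1/2}\nabla\varphi(\mathbf Y)],\\ \mathbb E[\mathbf D\mathbf J^{-1/2}\mathbf s(\mathbf N)\varphi(\mathbf Y)]&=-t\,\mathbb E[\mathbf D\mathbf J^{-1/2}\nabla\varphi(\mathbf Y)].\end{aligned}$$

Since $\epsilon=t\eta/2$, we obtain $\mathbb E[\boldsymbol\xi\varphi(\mathbf Y)]=\mathbf 0$. Hence $\mathbb E[\boldsymbol\xi|\mathbf Y]=\mathbf 0$, and $\boldsymbol\xi$ is orthogonal to the last term in (8). The vectors $\mathbf s(\mathbf N)$ and $\mathbf Z_2$ are centered, independent of each other, and independent of $(\mathbf G,\mathbf D)$. With $\overline{\mathbf D}=\mathbb E[\mathbf D]$, it follows that

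$$\mathbf B\triangleq\mathbb E[\mathbf r\boldsymbol\xi^T]=\epsilon\,\mathbf J^{1/2}\overline{\mathbf D},\qquad\mathbb E[\boldsymbol\xi\boldsymbol\xi^T]=\mathbf I+\frac{\eta^2}4\mathbb E[\mathbf D^2].\tag{10}$$

By (5b) and $\mathbf M\preceq\mathbf I$,

$$\mathbb E[\mathbf D^2]=\frac2{\eta^2}\int_{\eta^2/2}^{\eta^2}\gamma\,\big(-\mathbf R'(\gamma)\big)\,d\gamma\ \preceq\ 2\mathbf R(\eta^2/2)\ \preceq\ \frac4{\eta^2}\mathbf I,\tag{11a}$$

$$\overline{\mathbf D}\ \succeq\ \frac\eta{\sqrt2}\,\mathbf R(\eta^2)=\frac{\mathbf M(\eta\mathbf U)}{\sqrt2\,\eta}.\tag{11b}$$

In particular, $\mathbb E[\boldsymbol\xi\boldsymbol\xi^T]\preceq2\mathbf I$. Let $d_1\ge\dots\ge d_n$ be the eigenvalues of $\overline{\mathbf D}$. Then

$$\theta V\overset{a)}{\ge}\frac12\mathrm{Tr}(\mathbf B\mathbf B^T)=\frac{\epsilon^2}2\mathrm{Tr}\big(\mathbf J\overline{\mathbf D}^2\big)\overset{b)}{\ge}\frac{\epsilon^2}2\sum_kj_kd_k^2\overset{c)}{\ge}\frac{\epsilon^2}{4\eta^2}\sum_kj_k\mu_k^2.$$

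Here a) uses (9) and the expansion of $\mathbb E[\|\mathbf r-\frac12\mathbf B\boldsymbol\xi\|^2]\ge0$; b) is the trace inequality for oppositely ordered eigenvalues; and c) uses (11b) and the monotonicity of eigenvalues. Finally, $\theta/\epsilon^2=(4+\eta)/\eta\le5/\eta$, which gives (7). ∎

### B. Sums of Independent Copies

The bound (7) involves the *squares* of the eigenvalues. In high dimension it does not control an MMSE made up of many small eigenvalues. The next result shows that such an MMSE grows considerably when copies of the input are added.

**Theorem 3.** (Growth of the MMSE.) *Let $\mathbf M(\mathbf U)$ have eigenvalues $\mu_1,\dots,\mu_n$. For $\rho\in(0,1]$, let $q=\lceil\rho^{-2}\rceil$, and let $\mathbf U_1,\dots,\mathbf U_q$ be independent copies of $\mathbf U$. Then*

$$\mathrm{mmse}\Big(\sqrt\rho\sum_{i=1}^q\mathbf U_i\Big)\ \ge\ \sum_{k=1}^n\frac{\mu_k}{2\rho+\mu_k}.\tag{12}$$

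*Proof:* Let $\widetilde{\mathbf U}=\sqrt\rho\sum_i\mathbf U_i$ and $\mathbf Y=\widetilde{\mathbf U}+\mathbf Z$. Using additional independent standard Gaussian vectors $\mathbf G_i$, define

$$\mathbf Z_i=\sqrt\rho\,\mathbf Z+\sqrt{1-\rho}\,\mathbf G_i.$$

Each $\mathbf Z_i$ is standard Gaussian and independent of $\mathbf Z-\sqrt\rho\,\mathbf Z_i$. For $i\ne l$, we have $\mathbb E[\mathbf Z_i\mathbf Z_l^T]=\rho\mathbf I$.

Fix a unit eigenvector $\mathbf v$ of $\mathbf M(\mathbf U)$ with eigenvalue $\mu>0$, and put

$$E_i=\mathbf v^T\big(\mathbf U_i-\mathbb E[\mathbf U_i|\mathbf U_i+\mathbf Z_i]\big),\qquad T=\sum_{i=1}^qE_i.$$

The output $\mathbf Y$ equals $\sqrt\rho\,(\mathbf U_i+\mathbf Z_i)$ plus a vector independent of $(\mathbf U_i,\mathbf Z_i)$. Hence $\mathbb E[E_i|\mathbf Y]=0$. Also, $\mathbb E[E_i^2]=\mu$ and $\mathbb E[E_i\mathbf U_i]=\mu\mathbf v$, while $\mathbb E[E_i\mathbf U_l]=\mathbf 0$ for $l\neq i$. Therefore,

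$$\mathbb E\big[T\,\mathbf v^T(\widetilde{\mathbf U}-\mathbb E[\widetilde{\mathbf U}|\mathbf Y])\big]=q\sqrt\rho\,\mu.\tag{13}$$

To bound $\mathbb E[T^2]$, let $\psi(\mathbf z)=\mathbb E[E_1|\mathbf Z_1=\mathbf z]$, and let $\psi_d$ be its Hermite component of degree $d$. Then $\psi_0=0$ and $\sum_d\|\psi_d\|_2^2\le\mu$. Since $E_1$ is orthogonal to $\mathbf U_1+\mathbf Z_1$, we have $\mathbb E[\psi(\mathbf Z_1)\mathbf Z_1]=-\mu\mathbf v$, and so $\|\psi_1\|_2^2=\mu^2$. For $i\ne l$, Mehler's formula gives

$$\mathbb E[E_iE_l]=\mathbb E[\psi(\mathbf Z_i)\psi(\mathbf Z_l)]=\sum_{d\ge1}\rho^d\|\psi_d\|_2^2\ \le\ \rho\mu^2+\rho^2\mu.$$

Because $q-1\le\rho^{-2}$, we get $\mathbb E[T^2]\le q\mu(2+\mu/\rho)$. The Cauchy–Schwarz inequality applied to (13) now yields

$$\mathbf v^T\mathbf M(\widetilde{\mathbf U})\mathbf v\ \ge\ \frac{q\rho^2\mu}{2\rho+\mu}\ \ge\ \frac\mu{2\rho+\mu}.$$

The last bound is trivial when $\mu=0$. Summing over an orthonormal eigenbasis proves (12). ∎

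## IV. Least Favorable Priors as Channel Inputs

### A. Convex Constraints: General Case

**Theorem 4.** (The Fraction of Capacity Achieved.) *Let $\mathsf S\subset\mathbb R^n$ be compact and convex, with more than one point. Let $\mathbf X^\star$ be least favorable on $\mathsf S$ in standard Gaussian noise. Write $I^\star=I(\mathbf X^\star)$, $V=V(\mathsf S)$ and $C=C(\mathsf S)$. Then*

$$I^\star\ \ge\ \frac C{28},\tag{14a}$$

$$I^\star\ \ge\ \frac C3-V\log\frac{70\,C}V,\tag{14b}$$

$$I^\star\ \ge\ \frac C3-\frac n3\log(148n).\tag{14c}$$

*In particular, $\liminf I^\star/C\ge1/3$ along any sequence of such sets, in any dimensions, for which $V/C\to0$. Since $V\le n$, this includes the case $C/n\to\infty$.*

*Proof:* Translate $\mathsf S$ so that $\mathbf 0\in\mathsf S$. Let $\mathbf J$ and $j_k$ be as in Theorem 2, and put $\Lambda=\sum_k\log(1/j_k)$. By (5d),

$$V\le\Lambda\le2I^\star\le2C.\tag{15}$$

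Fix any input $\mathbf W\in\mathsf S$. Let $\mathbf U=\mathbf J^{1/2}\mathbf W$, and let $\mu_k=\mu_k(\eta)$ be the eigenvalues of $\mathbf M(\eta\mathbf U)$ in decreasing order. For any $\eta_0\in(0,1]$,

$$\begin{aligned}I(\mathbf W)&\overset{a)}{\le}V\log\frac1{\eta_0}+I(\eta_0\mathbf W)\\ &\overset{b)}{\le}V\log\frac1{\eta_0}+\frac\Lambda2+\int_0^{\eta_0}\sum_k\mu_k(\eta)\,\frac{d\eta}\eta.\end{aligned}\tag{16}$$

Here a) uses (5c) and the fact that $\eta\mathbf W\in\mathsf S$ for $\eta\le1$; and b) uses Lemma 1 with $\mathbf A=\mathbf J^{1/2}$, followed by (5c).

We first prove (14c). Theorem 2 and $V\le n$ give $\mu_k\le\min\{1,\sqrt{20n\eta/j_k}\}$. The integral of this bound against $d\eta/\eta$ over $(0,1]$ equals $2+\log(20n/j_k)$. Taking $\eta_0=1$ in (16),

$$I(\mathbf W)\ \le\ \tfrac32\Lambda+n\log(20e^2n)\ \le\ 3I^\star+n\log(148n).$$

Maximizing over $\mathbf W$ proves (14c).

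We now remove the dependence on $n$. Suppose that $\rho\in(0,1]$ and $2\eta\rho^{-3/2}\le1$. Apply Theorem 3 to $\eta\mathbf U$. The sum in (12) is then $\mathbf J^{1/2}\mathbf W'$, where $\mathbf W'=\eta\sqrt\rho\sum_{i\le q}\mathbf W_i$ for independent copies $\mathbf W_i$ of $\mathbf W$. Since $q\eta\sqrt\rho\le2\eta\rho^{-3/2}\le1$, convexity gives $\mathbf W'\in\mathsf S$. By (5d) and Lemma 1,

$$\sum_k\frac{\mu_k}{2\rho+\mu_k}\ \le\ \mathrm{mmse}(\mathbf J^{1/2}\mathbf W')\ \le\ 2I(\mathbf W')\ \le\ 2C.\tag{17}$$

Let $\tau>0$. For the indices with $j_k<\tau$, use $\mu_k\le1$. For the other indices, use

$$\mu_k=\frac{2\rho\mu_k}{2\rho+\mu_k}+\frac{\mu_k^2}{2\rho+\mu_k}\ \le\ \frac{2\rho\mu_k}{2\rho+\mu_k}+\frac{j_k\mu_k^2}{2\rho\tau}.$$

Together with (7) and (17), this gives

$$\sum_k\mu_k(\eta)\ \le\ \#\{k:j_k<\tau\}+4\rho C+\frac{10\eta V}{\rho\tau}.\tag{18}$$

Fix $a\in(0,1/4]$ and let $\eta_0=a^3/80$. For $\eta=\eta_0x$ with $x\in(0,1]$, choose

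$$\rho=\frac{a^2x^a}8,\qquad\tau=x^{1-2a}.$$

This choice is allowed because $2\eta\rho^{-3/2}=\frac{8^{3/2}}{40}x^{1-3a/2}\le1$. The right side of (18) becomes

$$\#\{k:j_k<x^{1-2a}\}+\frac{a^2x^a}2\,C+ax^aV.$$

Its integral against $dx/x$ over $(0,1]$ is $\frac\Lambda{1-2a}+\frac a2C+V$. Substitute this in (16), use $\Lambda\le2I^\star$, and maximize over $\mathbf W$. The result is

$$\Big(1-\frac a2\Big)C\ \le\ \Big(1+\frac2{1-2a}\Big)I^\star+V\log\frac{80e}{a^3}.\tag{19}$$

For (14a), take $a=1/4$ and use $V\le2I^\star$. Then

$$C\le\tfrac87\big(5+2\log(5120e)\big)I^\star\le28I^\star.$$

For (14b), take $a=V/(8C)$, which is at most $1/4$ by (15). Since $\frac2{1-2a}\le2+8a$ and $I^\star\le C$, (19) gives

$$C\ \le\ 3I^\star+V\Big(\frac{17}{16}+\log(40960e)\Big)+3V\log\frac CV.$$

The expression in the large parentheses is less than $12.7$, and $12.7<3\log70$. This proves (14b). ∎

Theorem 4 also has a structural consequence. The results of [1] show that the support of a least favorable prior is small. Since mutual information is at most the logarithm of the support size, on a compact convex set the support nevertheless has at least $e^{C/28}$ points.

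### B. Thin Planar Constraints: The Constant 1/3 Is Sharp

For $p>0$ and $L>1$, let

$$\mathsf S_{p,L}=\big\{(x_1,x_2):\ |x_1/L|^p+|2x_2|^p\le1\big\}.\tag{20}$$

This set is convex exactly when $p\ge1$. Spreading a prior over a length $\ell$ in the first coordinate brings that coordinate's MMSE within order $\ell^{-2}$ of its largest possible value. It also narrows the second coordinate, at a cost of order $(\ell/L)^p$. The next result confirms that the least favorable prior balances these two terms. Such balances are in the spirit of second-order minimax theory [7], [18].

**Proposition 1.** (Thin Sets.) *Fix $p>0$, and let $\mathbf X^\star$ be least favorable on $\mathsf S_{p,L}$. As $L\to\infty$,*

$$C(\mathsf S_{p,L})=\log L+O(1),\qquad I(\mathbf X^\star)=\frac p{p+2}\log L+O(1),\tag{21}$$

*where the implied constants depend only on $p$.*

*Proof:* The uniform input on $[-L,L]\times\{0\}$ gives $C\ge\log(2L)-\frac12\log(2\pi e)$. The Gaussian bound on each coordinate gives $C\le\frac12\log(1+L^2)+\frac12\log\frac54$. This proves the first claim.

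Let $B$ be uniform on $\{\pm\frac12\}$, and put $m_0=\mathrm{mmse}(B)$. The posterior mean of $B$ is $\delta(y)=\frac12\tanh(y/2)$. Its risk

$$g(x)=\mathbb E[(x-\delta(x+Z))^2]$$

is even and satisfies $g(\frac12)=m_0$. We have $|\delta|\le\frac12$, $0\le\delta'\le\frac14$ and $|\delta''|\le\frac18$. Hence, for $|x|\le\frac12$,

$$g''(x)=2\,\mathbb E\big[(1-\delta')^2-(x-\delta)\delta''\big]\ \ge\ \tfrac78,$$

where $\delta$ and its derivatives are evaluated at $x+Z$. Thus $g(x)-\frac7{16}x^2$ is convex and even on $[-\frac12,\frac12]$, and it is largest at the endpoints. This gives $g(x)\le m_0-\frac7{64}(1-4x^2)$.

On $\mathsf S_{p,L}$ we have

$$1-4x_2^2\ \ge\ 1-(1-|x_1/L|^p)^{2/p}\ \ge\ \min\{1,2/p\}\,|x_1/L|^p.$$

Let $\mathbf J=\mathbf J(\mathbf X^\star)$. By (5a), the first coordinate contributes $1-J_{11}$ to the MMSE. The second contributes at most $\mathbb E[g(X_2^\star)]$. Therefore, with $c_p=\frac7{64}\min\{1,2/p\}$,

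$$V(\mathsf S_{p,L})\ \le\ 1+m_0-J_{11}-c_p\,\mathbb E\big[|X_1^\star/L|^p\big].\tag{22}$$

For a lower bound, let $\ell=L^{p/(p+2)}$, so that $(\ell/L)^p=\ell^{-2}$. Let $X_1$ have density $\ell^{-1}\cos^2(\pi x/(2\ell))$ on $[-\ell,\ell]$. Independently, let $X_2=\alpha B$ with $\alpha=(1-\ell^{-2})^{1/p}$. Then $(X_1,X_2)\in\mathsf S_{p,L}$.

The density of $X_1$ has Fisher information $\pi^2/\ell^2$, so the van Trees inequality [19] gives $\mathrm{mmse}(X_1)\ge1-\pi^2/\ell^2$. By (5b), $\mathrm{mmse}(X_2)\ge\alpha^2m_0$. Thus $V(\mathsf S_{p,L})\ge1+m_0-O(\ell^{-2})$. Comparing with (22),

$$J_{11}=O(\ell^{-2}),\qquad\mathbb E\big[|X_1^\star|^p\big]=O(L^p\ell^{-2})=O(\ell^p).\tag{23}$$

The first estimate, together with (5d) and $\det\mathbf J\le J_{11}J_{22}\le J_{11}$, gives $I(\mathbf X^\star)\ge\log\ell-O(1)$.

The second estimate gives $\mathbb E[|X_1^\star+Z|^p]=O(\ell^p)$. The maximum entropy bound under a $p$-th moment constraint then gives $h(X_1^\star+Z)\le\log\ell+O(1)$. Hence $I(\mathbf X^\star)\le I(X_1^\star)+I(X_2^\star)\le\log\ell+O(1)$. ∎

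Three cases of Proposition 1 are of particular interest.

- For $p=1$, the set is a rhombus and $I(\mathbf X^\star)=\frac13C+O(1)$. So (14c) is sharp up to its additive constant, and embedding the plane in $\mathbb R^n$ shows this for every $n\ge2$. The rhombus is the set of noiseless outputs of a $2\times2$ MIMO channel with per-antenna amplitude constraints:
$$\mathsf S_{1,L}=\begin{pmatrix}L/2&L/2\\1/4&-1/4\end{pmatrix}[-1,1]^2.$$
- For $p=2$, the set is an ellipse and the fraction tends to $1/2$. This is the ball constraint of [1, Proposition 5] seen through the channel matrix $\mathrm{diag}(L,\frac12)$, with the MMSE measured on the noiseless output.
- For $p<1$, the set is star-shaped but not convex, and the limiting fraction $p/(p+2)$ can be arbitrarily small. So convexity cannot be dropped from Theorem 4.

### C. Poisson Noise Case

Theorem 4 does not cover non-Gaussian channels. A direct calculation shows, however, that the same constant appears in the scalar Poisson example of [1, Section IV-E].

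**Proposition 2.** (Poisson Noise.) *Given $X=x$, let $Y$ be Poisson with mean $x$. Let $X^\star$ maximize $\mathbb E[(X-\mathbb E[X|Y])^2]$ over $X\in[0,A]$. As $A\to\infty$,*

$$I(X^\star;Y)=\tfrac16\log A+O(1).\tag{24}$$

*The capacity is $\frac12\log A+O(1)$ [20], so the fraction achieved tends to $1/3$.*

*Proof:* Let $V_A$ be the largest MMSE, let $w=A^{2/3}$, and take $A$ large. Apply the van Trees inequality to the cosine-squared prior on $[A-2w,A]$. The Poisson Fisher information is $1/x$, so

$$V_A\ \ge\ \Big(\frac1{A-2w}+\frac{\pi^2}{w^2}\Big)^{-1}\ \ge\ A-2w-\frac{\pi^2A^2}{w^2}\ \ge\ A-12A^{2/3}.$$

Let $Y$ now be the output for $X^\star$, and let $\delta(y)=\mathbb E[X^\star|Y=y]$. The Pythagorean identity gives

$$\mathbb E[X^\star]=\mathbb E[(X^\star-Y)^2]=V_A+\mathbb E[(Y-\delta(Y))^2].$$

Therefore,

$$\mathbb E[A-X^\star]+\mathbb E[(Y-\delta(Y))^2]\ \le\ 12A^{2/3}.\tag{25}$$

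It follows that $\mathbb E[|Y-A|]=O(A^{2/3})$. Comparison with a two-sided geometric distribution gives $H(Y)\le\frac23\log A+O(1)$. By Markov's inequality, each of the events $\{X^\star<A/2\}$ and $\{Y<A/2\}$ has probability $O(A^{-1/3})$.

Robbins' formula [1, eq. (43)] gives

$$(y+1)p_Y(y+1)-y\,p_Y(y)=(\delta(y)-y)\,p_Y(y).$$

Summing this identity and using (25), we find that $y\,p_Y(y)\le\mathbb E[|\delta(Y)-Y|]=O(A^{1/3})$ for all $y$. Thus $p_Y(y)=O(A^{-2/3})$ for $y\ge A/2$, and so $H(Y)\ge\frac23\log A-O(1)$.

Finally, the entropy of a Poisson variable with mean $x$ is $\frac12\log(1+x)+O(1)$, uniformly in $x\ge0$. Hence $H(Y|X^\star)=\frac12\log A+O(1)$. Subtracting this from $H(Y)$ proves (24). ∎

### D. The Reverse Comparison Fails

We return to Gaussian noise. In view of (14a), one might expect a capacity-achieving input on a convex set to attain a fixed fraction of the worst-case MMSE. It does not. The example is suggested by the collapse of the MMSE of good codes at their decoding threshold (see, e.g., [21]).

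**Proposition 3.** (Regular Simplices.) *For all sufficiently large $n$, there is a regular simplex $\mathsf S\subset\mathbb R^n$ such that $V(\mathsf S)\ge\log n$, while every capacity-achieving input $\mathbf X\in\mathsf S$ satisfies*

$$\mathrm{mmse}(\mathbf X)\ \le\ 4(\log n)^{3/4}.\tag{26}$$

*Proof:* Let $\kappa=\log n$ and $r=\sqrt{2\kappa}$. For $u\ge1$, let $\mathsf S_u$ be the convex hull of $ur\mathbf e_1,\dots,ur\mathbf e_n$, and put $c(u)=C(\mathsf S_u)$. A larger simplex contains a translate of a smaller one, so $c(u)$ and $V(\mathsf S_u)$ are nondecreasing.

The uniform input on the vertices of $\mathsf S_1$ gives

$$\begin{aligned}c(1)&\ge\kappa-\mathbb E\Big[\log\Big(1+\sum_{i\ge2}e^{rZ_i-rZ_1-r^2}\Big)\Big]\\ &\overset{a)}{\ge}\kappa-\mathbb E\big[\log(1+e^{-rZ_1})\big]\ \overset{b)}{\ge}\ \kappa-\log2-\sqrt{\kappa/\pi}.\end{aligned}\tag{27}$$

Here a) is Jensen's inequality in $Z_2,\dots,Z_n$, with $ne^{r^2/2}=e^{r^2}$; and b) uses $\log(1+e^x)\le\log2+\max\{x,0\}$.

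For an upper bound, use $c(u)\le\max_{\mathbf x\in\mathsf S_u}D(\mathcal N(\mathbf x,\mathbf I)\|Q)$ with

$$Q=\frac12\mathcal N(\mathbf 0,\mathbf I)+\frac1{2n}\sum_{i=1}^n\mathcal N(r\mathbf e_i,\mathbf I).$$

Let $u\in[1,2]$ and write $\mathbf x=r\mathbf y$, where $y_i\ge0$ and $\sum_iy_i=u$. By symmetry, assume that $y_1$ is the largest coordinate. Keeping one component of $Q$ at a time,

$$D(\mathcal N(\mathbf x,\mathbf I)\|Q)\ \le\ \log2+\kappa\min\big\{\|\mathbf y\|^2,\ 1+\|\mathbf y-\mathbf e_1\|^2\big\}.$$

If $y_1\le1$, then $\|\mathbf y\|^2$ is largest at $(1,u-1,0,\dots,0)$, where it equals $1+(u-1)^2$. If $y_1>1$, then $\|\mathbf y-\mathbf e_1\|^2\le(y_1-1)^2+(u-y_1)^2\le(u-1)^2$. In both cases,

$$c(u)\ \le\ \log2+\kappa+\kappa(u-1)^2.\tag{28}$$

By (27) and (28), $c(1+\kappa^{-1/4})-c(1)\le2\sqrt\kappa$ for large $n$. Since $c$ is nondecreasing, it is differentiable at some $u\in(1,1+\kappa^{-1/4})$ with $c'(u)\le2\kappa^{3/4}$. Take $\mathsf S=\mathsf S_u$.

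If $\mathbf X$ achieves $C(\mathsf S_u)$, then $c(u')\ge I(u'\mathbf X/u)$ for all $u'\ge1$, with equality at $u'=u$. Differentiating at $u'=u$ and using (5c) gives $\mathrm{mmse}(\mathbf X)=u\,c'(u)\le4\kappa^{3/4}$. This proves (26).

It remains to bound $V(\mathsf S_u)$. Suppose that $V(\mathsf S_1)\le\kappa$. For $\mathbf W\in\mathsf S_1$ and $\eta\le1$, the input $\eta\mathbf W$ lies in a translate of $\mathsf S_1$ and has second moment at most $2\kappa\eta^2$. By (5c),

$$c(1)\ \le\ \int_0^1\min\{\kappa,\ 2\kappa\eta^2\}\,\frac{d\eta}\eta=\frac{1+\log2}2\,\kappa.$$

This contradicts (27) for large $n$. Hence $V(\mathsf S_u)\ge V(\mathsf S_1)>\kappa$. ∎

## V. Conclusion

The link between least favorable priors and capacity that was used in [1] extends to every compact convex constraint in Gaussian noise, at the price of a constant factor. When the capacity is large compared with the worst-case MMSE, the guaranteed fraction is asymptotically one third, and this is sharp. The guarantee fails without convexity, and it fails when the two problems exchange roles.

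We have not determined the best constant that is valid for all convex sets with no remainder term. Theorem 4 and Proposition 1 place it between $1/28$ and $1/3$, and we know of no convex set with $I(\mathbf X^\star)<C(\mathsf S)/3$. A second open question is whether the asymptotic guarantee improves to $1/2$ for all ellipsoids, as the case $p=2$ of Proposition 1 suggests.
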